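\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FRIS}{$1\mid\mathrm{rep}\mid\min_j\sum_i Z_{i,j}$}

\title{A Short Proof of the Dichotomy for\\ Fair Repetitive Interval Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair repetitive interval scheduling, each of $n$ clients asks for one time interval on each of $m$ days. A single machine has to serve every client on at least $k$ days, where $0\le k\le m$. Heeger, Hermelin, Itzhaki, Molter, and Shabtay proved that this problem is polynomial-time solvable for $k\in\{0,m-1,m\}$ and NP-hard otherwise. We give a shorter proof of their dichotomy. One reduction from 3-SAT, with a single kind of client, covers all hard pairs $(m,k)$ at once and uses only jobs of processing time~$2$. We also show that the problem is NP-hard when the overall conflict graph is a star, if $m$ and $k$ are part of the input, and that the case $k=m-1\ge1$ becomes NP-hard with two or more identical machines.
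\end{abstract}

\section{Introduction}

When the same clients compete for a machine day after day, a schedule that is efficient on each day may still turn away the same client every time. A natural safeguard is to promise every client a minimum level of service over the whole period. This paper concerns the complexity of keeping such a promise when jobs must be processed just in time.

\subsection{Fair Repetitive Scheduling}

The framework of fair repetitive scheduling was developed in~\cite{equitable,fairness}. Each client has one job per day, a performance measure is summed over the days for each client, and a solution is judged by the client who fares worst. The measure is the number of tardy jobs in~\cite{equitable}, and completion time, waiting time, or lateness in~\cite{fairness}. Koren, Pinedo, and Shabtay~\cite{koren} recently settled several cases with two or three days.

\subsection{Fair Repetitive Interval Scheduling}

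Heeger et al.~\cite{source} introduced the just-in-time version. On day $i$, the job of client $j$ has processing time $p_{i,j}$ and due date $d_{i,j}$. It is either rejected or processed during the interval $(d_{i,j}-p_{i,j},d_{i,j}]$. In the latter case we say that $j$ is \emph{served} on day $i$ and write $Z_{i,j}=1$; otherwise $Z_{i,j}=0$. Two jobs of the same day \emph{conflict} if their intervals intersect. A schedule is \emph{feasible} if it never processes two conflicting jobs, and \emph{$k$-fair} if $\sum_i Z_{i,j}\ge k$ for every client~$j$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
Fair Repetitive Interval Scheduling (\FRIS)\\[4pt]
Input: Positive integers $p_{i,j}$ and $d_{i,j}$ for $1\le i\le m$ and $1\le j\le n$, and an integer $k$ with $0\le k\le m$.\\[2pt]
Task: Decide whether a feasible $k$-fair schedule exists.
\end{minipage}}
\end{center}

If days are read as machines, the case $k=1$ is interval selection with machine-dependent intervals, which B\"ohmov\'a et al.~\cite{bohmova} proved NP-complete under several restrictions. As we recall their work, it includes hardness for three machines with intervals of equal length, and a 2-SAT algorithm for two machines. We have not compared our argument with the details of their proofs.

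\subsection{Our Contribution}

Our main contribution, in Section~\ref{sec:k}, is a short proof of the dichotomy of Heeger et al.~\cite[Theorem~1]{source}, in a slightly stronger form.

\begin{theorem}\label{thm:main}
The \FRIS\ problem is polynomial-time solvable when $k\in\{0,m-1,m\}$. It is NP-hard for every fixed pair $(m,k)$ with $0<k<m-1$, even if all processing times equal~$2$.
\end{theorem}

The hardness proof in~\cite{source} first treats $(m,k)=(3,1)$. It uses four kinds of clients: variable clients, clients for two-literal clauses, clients for three-literal clauses, and dummy clients. Two further reductions then reach the other pairs by induction. One of them needs a swapping argument and gives up identical processing times.

We keep only their gadget for three-literal clauses, and let its size depend on $m-k$. Every clause, whatever its length, gets $m-k+1$ clients who compete for one interval on each of $m-k$ days. One of them is left over and must be served on a further day, on which complementary literals overlap. No variable clients, dummy clients, or induction are needed.

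The remaining ingredients are known. Choosing one literal per clause while avoiding complementary pairs is Karp's idea~\cite{karp}, and the normal form for formulas is essentially Tovey's~\cite{tovey}. Similar encodings by short intervals appear in work on job interval selection~\cite{nakajima,spieksma}. In particular, van Bevern et al.~\cite[Lemma~2]{bevern} encode 3-SAT by disjoint cliques together with disjoint paths on at most three vertices. Padding with conflict-free days and the algorithm for $k=m-1$ come from~\cite{source}. The only outside results that our proof of Theorem~\ref{thm:main} relies on are the NP-hardness of 3-SAT and the tractability of 2-SAT.

We add two results that are not needed for Theorem~\ref{thm:main}. Heeger et al.\ prove NP-hardness for overall conflict graphs (see Section~\ref{sec:prelim}) of treewidth at most~$6$. In Section~\ref{sec:star} we lower this to treewidth~$1$.

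\begin{theorem}\label{thm:star}
With $m$ and $k$ part of the input, the \FRIS\ problem is NP-hard even if the overall conflict graph is a star.
\end{theorem}

They also ask whether the case $k=m-1$ stays polynomial-time solvable with several machines. In Section~\ref{sec:summary} we adapt our main reduction to show that it does not, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:machines}
For all fixed $M\ge2$ and $m\ge2$, the problem with $M$ identical machines per day and $k=m-1$ is NP-hard, even if all processing times equal~$2$.
\end{theorem}

\section{Conflict Graphs and Bounded Formulas}\label{sec:prelim}

\begin{definition}[\cite{source}]
The \emph{overall conflict graph} of an instance has the clients as vertices. Two clients are adjacent if their jobs conflict on at least one day.
\end{definition}

Our main reduction starts from the following form of 3-SAT. We include the standard proof, which is due to Tovey~\cite{tovey}.

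\begin{lemma}\label{lem:sat}
Satisfiability is NP-hard for CNF formulas in which each clause has one to three literals and each variable occurs twice unnegated and once negated.
\end{lemma}

\begin{proof}
Start with an instance of 3-SAT~\cite{karp}. If a variable $y$ has $t$ occurrences, replace them by new variables $y_1,\dots,y_t$. Add the clauses $(\neg y_1\vee y_2),\dots,(\neg y_t\vee y_1)$, which say exactly that $y_1,\dots,y_t$ are equal. Each $y_s$ now occurs once with each sign in the added clauses, and once in an original clause. If that last occurrence is negated, interchange $y_s$ and $\neg y_s$ throughout.
\end{proof}

\section{The Fairness Parameter}\label{sec:k}

In this section we prove Theorem~\ref{thm:main}, beginning with the hard cases.

\begin{theorem}\label{thm:hard}
For every fixed pair $(m,k)$ with $0<k<m-1$, the \FRIS\ problem is NP-hard when all processing times equal~$2$.
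\end{theorem}

\begin{proof}
Let $\phi$ be a formula as in Lemma~\ref{lem:sat}, with variables $x_1,\dots,x_\alpha$ and clauses $C_1,\dots,C_\beta$. Put $r=m-k\ge2$. For each clause, create $r+1$ clients and label each of them with a literal occurrence of that clause. Since $r+1\ge3$, we can do this so that every occurrence is used at least once. All processing times are $2$. The $m=r+1+(k-1)$ days are as follows (see Figure~\ref{fig:days}).
\begin{itemize}
\item On each of $r$ \emph{clause days}, all clients of $C_h$ have due date $2h$.
\item On one \emph{literal day}, the due date of a client is determined by its label. The two unnegated occurrences of $x_\ell$ get due dates $4\ell-2$ and $4\ell$, and the negated occurrence gets $4\ell-1$.
\item On each of $k-1$ \emph{free days}, the $j$-th client has due date $2j$, so no jobs conflict.
\end{itemize}
The construction takes polynomial time. On a clause day, two jobs conflict exactly when their clients belong to the same clause. On the literal day, the jobs of two clients with different occurrences as labels conflict exactly when these are complementary literals.

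$(\Rightarrow)$ Given a satisfying assignment, choose in each clause one client whose label is true, and serve the chosen clients on the literal day. They come from different clauses and no two of their labels are complementary, so their jobs do not conflict. Serve the other $r$ clients of each clause on the $r$ clause days, one per day. Serve everyone on the free days. The schedule is feasible, and each client is served $1+(k-1)=k$ times.

$(\Leftarrow)$ In a feasible $k$-fair schedule, every client is served on some day that is not free. The clause days serve at most $r$ of the $r+1$ clients of a clause, so each clause has a client who is served on the literal day. No two clients served on that day have complementary labels. Hence some assignment makes all their labels true, and it satisfies~$\phi$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.9]
\draw[->] (0,0) -- (6.4,0);
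\foreach \h in {1,2,3}{
  \foreach \y in {0.4,0.8,1.2}
    \draw[thick,|-|] ({2*\h-1.95},\y) -- ({2*\h-0.05},\y);
  \node at ({2*\h-1},1.6) {$C_{\h}$};
}
\foreach \t in {0,2,4,6} \node[below] at (\t,0) {$\t$};
\begin{scope}[xshift=8.5cm]
\draw[->] (0,0) -- (6.4,0);
\draw[thick,|-|] (0.05,0.4) -- node[above] {$x_\ell$} (2.95,0.4);
\draw[thick,|-|] (3.05,0.4) -- node[above] {$x_\ell$} (5.95,0.4);
\draw[thick,|-|] (1.5,1.2) -- node[above] {$\neg x_\ell$} (4.5,1.2);
\node[below] at (0,0) {$4\ell-4$};
\node[below] at (3,0) {$4\ell-2$};
\node[below] at (6,0) {$4\ell$};
\end{scope}
\end{tikzpicture}
\caption{Left: a clause day for $r=2$. Right: the intervals of the three occurrences of $x_\ell$ on the literal day. Different variables use disjoint windows $(4\ell-4,4\ell]$.}
\label{fig:days}
\end{figure}

We turn to the tractable cases. For $k=0$ the answer is always yes, and for $k=m$ it is yes exactly when no jobs conflict. The last case is handled as in~\cite{source}.

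\begin{theorem}\label{thm:easy}
For $k=m-1$, the \FRIS\ problem can be solved in $O(mn^2+nm^2)$ time.
\end{theorem}

\begin{proof}
Regard the $Z_{i,j}$ as Boolean variables. A schedule is feasible exactly when $\neg Z_{i,j}\vee\neg Z_{i,j'}$ holds for all clients $j\ne j'$ whose jobs conflict on day $i$. It is $(m-1)$-fair exactly when no client is rejected twice, that is, when $Z_{i,j}\vee Z_{i',j}$ holds for all $j$ and all $i\ne i'$. These conditions form a 2-SAT formula with $O(mn^2+nm^2)$ clauses, and 2-SAT is solvable in linear time~\cite{aspvall}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Hardness with Respect to Treewidth}\label{sec:star}

The reduction for stars also rests on a pigeonhole argument. If $k=m-r$, then among any $r+1$ days each client is served at least once.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
We reduce from the NP-hard \textsc{Vertex Cover} problem~\cite{karp}. Given a graph $H$ with edges $e_1,\dots,e_t$ and an integer $r$ with $1\le r\le|V(H)|$, it asks whether some set of at most $r$ vertices meets every edge. Create one day for each vertex and $r-1$ \emph{private days} for each edge, and set $k=m-r$. Let $D_j$ consist of the two endpoints of $e_j$ and its private days, so that $|D_j|=r+1$. The clients are $0,1,\dots,t$.
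\begin{itemize}
\item Client $0$ has the interval $(0,t]$ on every day.
\item Client $j\ge1$ has the interval $(j-1,j]$ on the days in $D_j$, and $(t+j-1,t+j]$ on all other days.
\end{itemize}
The only conflicts are between clients $0$ and $j$ on the days in $D_j$, so the overall conflict graph is a star. A schedule is $k$-fair exactly when it rejects each client at most $r$ times.

$(\Rightarrow)$ Let $R$ be a vertex cover with $|R|\le r$. Reject client $0$ on the days in $R$, reject client $j\ge1$ on the days in $D_j\setminus R$, and process all other jobs. This is feasible. It is $k$-fair because $R$ meets each $D_j$, so that $|D_j\setminus R|\le r$.

$(\Leftarrow)$ Given a feasible $k$-fair schedule, let $R$ be the set of at most $r$ days on which client $0$ is rejected. Each client $j\ge1$ is served on some day of $D_j$, and this day lies in $R$. Replacing each private day in $R$ by an endpoint of its edge gives a vertex cover of size at most~$r$.
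\end{proof}

\section{Summary and Discussion}\label{sec:summary}

All hard cases of the dichotomy follow from one reduction, in which a clause has one more client than its clause days can serve. The common processing time $2$ is the smallest possible unless $\mathrm{P}=\mathrm{NP}$, since unit processing times lead to a matching problem~\cite[Theorem~2]{source}.

\subsection{Generalization to multiple machines}

With $M$ identical machines, a schedule is feasible if the jobs processed on each day can be assigned to the machines with no conflict on any machine. One clause day can then do the work of $M$ clause days, and it only remains to occupy $M-1$ machines on the literal day.

\begin{proof}[Proof of Theorem~\ref{thm:machines}]
Create the labeled clients from the proof of Theorem~\ref{thm:hard} with $r=M$. Use one clause day, the literal day, and $m-2$ free days. For each $s\in\{1,\dots,2\alpha\}$, add a group of $2M-1$ clients, called \emph{blockers}, with processing time $2$. Their due date is $2(\beta+s)$ on the clause day and $2s$ on the literal day. On the free days all jobs, including those of the blockers, get disjoint intervals. As $k=m-1$, the question is whether every client can be served on the clause day or the literal day.

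$(\Rightarrow)$ Given a satisfying assignment, use one machine on the literal day for one client with a true label from each clause. Use the other machines for $M-1$ blockers from each group. Exactly $M$ clients of each clause and of each group remain, and they can all be served on the clause day.

$(\Leftarrow)$ The clause day serves at most $M$ clients of each clause and of each group. So the literal day serves at least one client of each clause and at least $M-1$ blockers of each group. At every moment of $(0,4\alpha]$, at most one machine is then left for labeled clients. Thus no two clients served on the literal day have complementary labels, and making their labels true satisfies~$\phi$.
\end{proof}

\subsection{Open problems}

Theorem~\ref{thm:main} uses identical processing times, while Theorem~\ref{thm:star} uses one client with long jobs. We do not know whether the problem is NP-hard when the processing times are identical and the overall conflict graph is a tree.

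\end{document}
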